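\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}
\title{A sharp dimension threshold for the optimality result on
anisotropic self--similar Gaussian textures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clausel and Vedel proved that the critical Besov exponent of a planar
operator scaling Gaussian field is largest when the Besov space has the
anisotropy of the field. We determine how thin the set on which smoothness
is measured can be. We consider harmonizable fields on $\R^d$, $d\ge2$,
whose scaling matrix has trace $d$ and whose Hurst index $H$ is less than
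$\mu_1$, the smallest real part of an eigenvalue. Smoothness on a compact
set is defined through continuous extensions in $B^s_{p,q}$. If
$d/H\le p\le\infty$, then almost surely the true anisotropy is optimal,
among those of trace $d$, on every compact set of Hausdorff dimension at
least $d-H/(d-\mu_1/p)$. If $1\le p<d/H$, the threshold is $d$. Neither
threshold can be lowered. The proof rests on an exact formula for the
supremum of the dimensions of the sets on which the field agrees with a
smoother continuous function.
\end{abstract}

\section{Introduction and motivations}

Images of bones, fracture surfaces or sediments often show a roughness that
depends on the direction. The operator scaling Gaussian fields of~\cite{BMS}
are a standard model for such textures. One way to analyze them is to
measure smoothness with respect to many anisotropies and to retain the one
that gives the largest exponent~\cite{Roux}.

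In~\cite{CV1}, Clausel and Vedel showed that the anisotropy of the field
maximizes the critical Besov exponent among the matrices that commute with
it. In~\cite{CV2}, they removed the commutation assumption in the plane.
Both results measure smoothness on open sets. This leaves a natural
question: if part of the texture is discarded, possibly after looking at
the sample path, can a wrong anisotropy score better than the true one on
what remains?

We answer it in terms of the Hausdorff dimension of the remaining compact
set, for the fields of Section~\ref{s:model} in any dimension $d\ge2$ and
for all $p,q\in[1,\infty]$ (Theorem~\ref{t:main}). For H\"older smoothness
in the plane, the result of~\cite{CV2} holds simultaneously on all compact
sets of dimension at least $2-H/2$, and it fails on sets whose dimension is
arbitrarily close to this value. For Besov smoothness the threshold depends
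on $p$ and jumps at $p=d/H$. The main step is to compute how large the set
$\{X=g\}$ can be when $g$ is continuous and smoother than the field $X$ in
some anisotropic Besov scale (Theorem~\ref{t:dim}).

The closest earlier work concerns functions of one variable.
In~\cite{KK,Ma}, it is shown that every continuous function is
$c$--H\"older on a set of dimension $1-c$. In~\cite{BP}, Balka and Peres
proved that Brownian motion cannot be H\"older of order greater than $1/2$
on a set of dimension greater than $1/2$. In~\cite{ABMP}, Angel, Balka,
M\'ath\'e and Peres obtained the sharp bound $1-H$ for fractional Brownian
motion, together with the bound $\max(1-H,pH)$ for restrictions of finite
$p$--variation. We borrow from them the idea of iterating a uniform
occupation estimate over scales. We also use Jaffard's way of covering the
singular points of a Besov function~\cite{Ja}. Our formula has three
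regimes. Two are analogues of the bounds of~\cite{ABMP}. The third appears
only when the anisotropies of the field and of the space differ, and it
produces the threshold for $p\ge d/H$. To our knowledge, neither this
regime nor the threshold was known.

Sections~\ref{s:model} and~\ref{s:besov} describe the fields and the
function spaces. The results are stated in Section~\ref{s:main} and proved
in Section~\ref{s:proof}.

Throughout, $d\ge2$ and $\dim$ is the Euclidean Hausdorff dimension. We
write $\mathcal D$ for the set of $d\times d$ matrices of trace $d$ that
are diagonalizable over $\R$ with positive eigenvalues. For
$D\in\mathcal D$ we fix an eigenbasis $(e_i)$, with eigenvalues $\lambda_i$
and coordinates $x_i$, and put
\[
\lmin=\min_i\lambda_i,\qquad \Lambda=\max_i\lambda_i,\qquad
|x|_D=\max_i|x_i|^{1/\lambda_i}.
\]

\section{Presentation of the model}\label{s:model}

Let $E_0$ be a real $d\times d$ matrix of trace $d$ whose eigenvalues have
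real parts $0<\mu_1\le\dots\le\mu_d$, and let $0<H<\mu_1$. Let $\rho$ be
continuous, even, positive away from $0$, and such that
$\rho(t^{E_0^T}\xi)=t\rho(\xi)$ for $t>0$. We study the continuous version
of the real Gaussian field of~\cite{BMS},
\[
X(x)=\int_{\R^d}\bigl(\mathrm e^{\mathrm i\langle x,\xi\rangle}-1\bigr)
\rho(\xi)^{-H-d/2}\,d\widehat W(\xi).
\]
Its increments are stationary, and $X(t^{E_0}\cdot)$ has the law of $t^HX$.
Its \emph{true anisotropy} is the real diagonalizable part
$D_0\in\mathcal D$ of $E_0$, which has eigenvalues $\mu_1,\dots,\mu_d$. We
set $h=H/\mu_d<1$.

The planar example of~\cite{CV2} has
$E_0=D_0=\operatorname{diag}(\mu_1,\mu_2)$ and
$\rho(\xi)=|\xi_1|^{1/\mu_1}+|\xi_2|^{1/\mu_2}$. The choice $E_0=I$,
$\rho(\xi)=|\xi|$, $H=1/2$ gives L\'evy's Brownian field.

We need some known facts. Let $\tau$ be continuous, even, positive away
from $0$, with $\tau(t^{E_0}x)=t\tau(x)$. By scaling,
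$\mathbb E(X(x)-X(y))^2\asymp\tau(x-y)^{2H}$. For every $\eps\in(0,1)$, on
bounded sets,
\begin{gather}
C^{-1}|x|_{D_0}^{1+\eps}\le\tau(x)\le C|x|_{D_0}^{1-\eps},\label{e:tau}\\
|X(x)-X(y)|\le C|x-y|_{D_0}^{H(1-\eps)}\quad\text{almost surely},
\label{e:hol}
\end{gather}
with a random constant in~\eqref{e:hol}; see \cite[Lemma~5.1]{CV1}
and~\cite{BL}. In particular, $X$ is locally H\"older of every order less
than $h$. Finally, $X$ is strongly locally nondeterministic~\cite{LWX}:
with $y_0=0$, and a constant $c>0$ independent of $n$ and of the points,
\begin{equation}\label{e:lnd}
\operatorname{Var}\bigl(X(x)\mid X(y_1),\dots,X(y_n)\bigr)\ge c\,\ell^{2H},
\qquad \ell=\min_{0\le i\le n}\tau(x-y_i).
\end{equation}
We recall the classical argument. The variance equals
$\int|F|^2\rho^{-2H-d}$ for some
$F(\xi)=1-\sum_{i\ge0}c_i\mathrm e^{\mathrm i\langle y_i-x,\xi\rangle}$. If
$\phi\in C_c^\infty(\{\tau<1\})$ and $\phi(0)=1$, then
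$\int F(\xi)\ell^d\widehat\phi(\ell^{E_0^T}\xi)\,d\xi=(2\pi)^d$, and the
Cauchy--Schwarz inequality gives~\eqref{e:lnd}.

\section{Anisotropic smoothness on a compact set}\label{s:besov}

Fix a real function $\Phi$ whose Fourier transform is smooth, compactly
supported and equal to $1$ near $0$. Given $D\in\mathcal D$, set
\[
S_jg=g*2^{jd}\Phi(2^{jD}\cdot),\qquad g_0=S_0g,\qquad
g_j=S_jg-S_{j-1}g\quad(j\ge1).
\]

\begin{definition}
Let $s>0$ and $p,q\in[1,\infty]$. A function $g\in L^p(\R^d)$ belongs to
$B^s_{p,q}(D)$ if $(2^{js}\|g_j\|_p)_{j\ge0}\in\ell^q$.
\end{definition}

These are the spaces that~\cite{CV2} defines by finite differences; see
\cite[Theorem~5.8]{Tr}.

\begin{definition}
The \emph{critical exponent of $X$ on a nonempty compact set $A$} is
\[
\alpha_A(D,p)=\sup\{s>0:\ X=g\text{ on }A
\text{ for some continuous }g\in B^s_{p,q}(D)\}.
\]
\end{definition}

\begin{remark}\label{r:basic}
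This exponent does not depend on $q$, and it cannot increase when $A$
grows. Its value on the union of two disjoint compact sets is the smaller
of its values on the two sets, since multiplication by a function of
$C_c^\infty$ preserves $B^s_{p,q}(D)$.
\end{remark}

\begin{remark}
Nothing is lost by taking $D$ diagonalizable. By
\cite[Proposition~5.1]{CV1}, replacing a matrix by its real diagonalizable
part changes the Besov scale only by logarithmic factors.
\end{remark}

For $e\ne0$, let $\mu(e)$ be the largest eigenvalue of $D_0$ on whose
eigenspace $e$ has a nonzero component. Then
$|te|_{D_0}\asymp t^{1/\mu(e)}$ for $0<t\le1$. Define
\[
a=a(D)=H\min_i\frac{\lambda_i}{\mu(e_i)}.
\]
Clearly $a<\lmin$ and $a(D_0)=H$. Since $|\cdot|_{D_0}^H$ is subadditive,
we have, for bounded $x$ and $0<r\le1$,
\begin{equation}\label{e:a}
|x|_{D_0}^H\le C|x|_D^{a},\qquad\text{and}\qquad
|r^{\lambda_i}e_i|_{D_0}^H\asymp r^a\ \text{ for some }i.
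\end{equation}

\section{Statement of the main results}\label{s:main}

We keep the assumptions of Section~\ref{s:model}. For $p\in[1,\infty]$, put
\[
c_p=\frac{H}{d-\mu_1/p}\quad\text{if }p\ge d/H,\qquad\qquad
c_p=0\quad\text{if }p<d/H .
\]

\begin{theorem}\label{t:main}
Almost surely, the following holds for all $p\in[1,\infty]$.
\begin{enumerate}
\item[(i)] Every compact set $A\subset\R^d$ with $\dim A\ge d-c_p$
satisfies
\[
\alpha_A(D_0,p)=\sup_{D\in\mathcal D}\alpha_A(D,p).
\]
\item[(ii)] For every $t<d-c_p$, there are a compact set $A$ with
$\dim A>t$ and a matrix $D\in\mathcal D$, commuting with $D_0$, such that
$\alpha_A(D,p)>\alpha_A(D_0,p)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:dim}
Almost surely, for all $D\in\mathcal D$, all $p,q\in[1,\infty]$ and all
$s>a=a(D)$,
\begin{equation}\label{e:main}
\sup_{\substack{g\in B^s_{p,q}(D)\\ g\ \mathrm{continuous}}}\dim\{X=g\}
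=d-\min\Bigl\{h,\ \frac{p(s-a)}{\Lambda},\ \frac{s-a/p}{\Lambda}\Bigr\}.
\end{equation}
For $p=\infty$, the minimum is $\min\{h,s/\Lambda\}$.
\end{theorem}

In both statements $A$, $D$ and $g$ may depend on the sample path. Three
comments may help.
\begin{itemize}
\item If $\dim A=d$, then $\alpha_A(D,p)=a(D)\le H$, as shown in
Section~\ref{ss:final}. Taking for $A$ a square recovers the theorem
of~\cite{CV2}. When $p=\infty$, the maximum in Theorem~\ref{t:main}(i)
still equals $H$, by Theorem~\ref{t:dim}.
\item The first term in the minimum comes from level sets. The second comes
from sets so thin that $g$ can follow $X$ on them at little cost in $L^p$.
The third is strictly the smallest exactly when $p>1$ and
$a+a/p<s<h\Lambda+a/p$, a range that is empty for $D=D_0$. It comes from
sets $\{X=G\}$, where $G$ depends on one coordinate only. Such a $G$ can be
rougher than $X$ in the usual sense, so that it meets $X$ often, and yet
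smoother than $X$ with respect to $D$.
\item For L\'evy's Brownian field in the plane, the threshold $d-c_p$
equals $2$ for $p<4$, drops to $12/7$ at $p=4$, and increases to $7/4$ at
$p=\infty$.
\end{itemize}
We make no claim about $s=a(D)$ in Theorem~\ref{t:dim}, nor about whether
the supremum in~\eqref{e:main} is attained.

\section{Proof of Theorems~\ref{t:main} and~\ref{t:dim}}\label{s:proof}

\subsection{Two properties of the sample paths}

\begin{lemma}\label{l:occ}
Almost surely, for every ball $K$, every $N\ge1$ and every $\eps\in(0,1)$,
there is a constant $C$ with the following property. Let $x,x+z\in K$, let
$\delta>0$, let $P$ be a polynomial of degree at most $N$, and let $T$ be
the measure of $\{t\in[0,1]:|X(x+tz)-P(t)|\le\delta\}$. Then
\[
T\,|z|_{D_0}^H\le C(\delta+\delta^{1-\eps}).
\]
If $P$ is affine with slope $M$, then also
$T\,|M|\le C(\delta+\delta^{1-\eps})$.
\end{lemma}

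\begin{proof}
It suffices to treat one triple $(K,N,\eps)$. The increments are stationary
and constants can be absorbed in $P$, so we may assume that $K$ is at
positive distance from $0$. Fix $\beta\in(H/\mu_1,1)$. For $0\le t\le1$ we
have $\tau(tz)^H\ge c\,t^\beta\tau(z)^H$: by homogeneity it is enough to
check this when $\tau(z)=1$, and then it follows from~\eqref{e:tau}.

First fix $x$, $z\neq0$, $P$ and $\delta$. If $0=t_0<t_1<\dots<t_n\le1$,
then by~\eqref{e:lnd} the conditional standard deviation of $X(x+t_iz)$,
given the values at $t_1,\dots,t_{i-1}$, is at least
$c\,\tau(z)^H(t_i-t_{i-1})^\beta$. Successive conditioning and integration
in the $t_i$ give
\[
\mathbb E\,T^n\le n!\,\bigl(C\delta\,\tau(z)^{-H}\bigr)^n .
\]
Hence, with $c>0$ independent of $x,z,P,\delta$,
\begin{equation}\label{e:tail}
\mathbb P\bigl(T>\delta^{1-\eps/2}\tau(z)^{-H}\bigr)
\le2\exp(-c\,\delta^{-\eps/2}).
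\end{equation}

To make this uniform, it is enough to consider small dyadic $\delta$ and
vectors with $|z|_{D_0}^H\ge\delta$. For these, \eqref{e:tau} gives
$\tau(z)^{-H}\le C\delta^{-\eps/2}|z|_{D_0}^{-H}$. Remez's inequality
states that $\{t\in[0,1]:|P(t)|\le y\}$ has measure at most
$4(y/\sup_{[0,1]}|P|)^{1/N}$. As $X$ is bounded on $K$, this gives
$T\le C\delta$ when $\sup_{[0,1]}|P|\ge\delta^{-N}$. Otherwise, round the
coefficients of $P$ to $\delta\mathbb Z$, and round $x$ and $z$ to
$\delta^L\mathbb Z^d$, where $L>2/h$. For small $\delta$, by~\eqref{e:hol},
this changes $X(x+tz)-P(t)$ by at most $(N+2)\delta$, and it changes
$|z|_{D_0}^H$ by at most $\delta/2$. The number of rounded triples is at
most a fixed power of $1/\delta$. Apply~\eqref{e:tail} to each of them,
with $(N+3)\delta$ in place of $\delta$ and a slightly larger ball. The
Borel--Cantelli lemma gives the first assertion.

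Now let $P$ be affine. Let $\ell$ be the length of the convex hull of the
set that defines $T$, and put $\sigma=|\ell z|_{D_0}^H$. Comparing the two
endpoints of the hull gives $|M|\ell\le2\delta+C\sigma^{1-\eps/2}$. If
$\sigma\le\delta$, we conclude from $T\le\ell$. If $\sigma>\delta$, then
$\delta$ is bounded and $|M|\ell\le C\sigma\delta^{-\eps/2}$. The first
assertion, applied to the hull, gives
$T\le C\ell\delta^{1-\eps/2}/\sigma$, and so $T|M|\le C\delta^{1-\eps}$.
\end{proof}

\begin{lemma}\label{l:level}
Almost surely, $\sup_y\dim\{x\in[0,1]^d:X(x)=y\}\ge d-h$.
\end{lemma}

\begin{proof}
We use the standard energy method. Let $K=[0,1]^d$, $0<\gamma<d-h$, and
\[
I_\delta=\delta^{-1}\iint_{K^2}|x-x'|^{-\gamma}\,
\mathbf 1_{\{|X(x)-X(x')|\le\delta\}}\,dx\,dx'.
\]
Choose $h<h'<\min(1,d-\gamma)$. By~\eqref{e:tau},
$\tau(z)^H\ge c|z_d|^{h'}$ for bounded $z$, where $z_d$ is the coordinate
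associated with $\mu_d$. So
$\mathbb EI_\delta\le C\int_{|z|\le\sqrt d}|z|^{-\gamma}|z_d|^{-h'}dz
<\infty$. By Fatou's lemma, $I_\delta$ is almost surely bounded along some
sequence $\delta\to0$.

Cover $X(K)$ by $O(1/\delta)$ disjoint intervals $J$ of length $\delta$,
and let $K_J=K\cap X^{-1}(J)$. Then $\sum_J\vol(K_J)^2\ge c\delta$, while
the $\gamma$--energies of the measures $\mathbf 1_{K_J}dx$ add up to at
most $\delta I_\delta$. Hence the uniform probability on some $K_J$ has
energy at most $CI_\delta$. A weak limit of these probabilities has finite
$\gamma$--energy and is carried by a level set, which therefore has
dimension at least $\gamma$.
\end{proof}

From now on we fix a path for which~\eqref{e:hol} and these two lemmas
hold. The rest of the argument is deterministic.

\subsection{Upper bounds for the coincidence set}\label{ss:upper}

Fix $D\in\mathcal D$. In its coordinates, a \emph{box} of generation $j$ is
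a product of half--open dyadic intervals of lengths
$2^{-\lfloor j\lambda_i\rfloor}$. A \emph{cell} of generation $j$ is a
half--open dyadic cube of side $2^{-\lfloor j\Lambda\rfloor}$. Boxes are
nested, and each box is a union of cells of its generation. Let $V_j(Z,D)$
be the total volume of the boxes of generation $j$ that meet $Z$. It is
comparable to the volume of the $2^{-j}$--neighborhood of $Z$ for
$|\cdot|_D$.

We work in a fixed bounded region and write $r=2^{-j}$. The notation
$u\lessapprox v$ means that $u\le C_\eps r^{-\eps}v$ for every $\eps>0$,
uniformly in $j$ and in the boxes and polynomials involved.
By~\eqref{e:hol} and~\eqref{e:a}, the oscillation of $X$ is
$\lessapprox r^a$ on a box of generation $j$, and
$\lessapprox r^{h\Lambda}$ on a cell.

\begin{lemma}\label{l:box}
(a) Fix $N$. If $Q$ is a box of generation $j$, $P$ is a polynomial of
degree at most $N$, and $\eta\ge r^d$, then
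\[
\vol\{x\in Q:|X(x)-P(x)|\le\eta\}\lessapprox\eta\,r^{-a}\vol Q .
\]
(b) Let $Q$ be a box of generation $k\le j$, let $R=2^{-k}$, and let $P$ be
affine. The boxes of generation $j$ that meet
$\{x\in Q:|X(x)-P(x)|\le r^a\}$ have total volume
$\lessapprox(r/R)^a\vol Q$.
\end{lemma}

\begin{proof}
For (a), slice $Q$ parallel to the vector $e_i$ of~\eqref{e:a} and apply
Lemma~\ref{l:occ}.

For (b), let $M$ be the oscillation of $P$ on $Q$. On the boxes in
question,
\[
|X-P|\lessapprox\eta:=r^a+M(r/R)^{\lmin}.
\]
We can slice $Q$ as in (a), or parallel to an edge along which $P$ varies
by at least $M/d$. The two assertions of Lemma~\ref{l:occ} show that the
relative volume is $\lessapprox\eta/\max(R^a,M)$. This is at most
$2(r/R)^a$ because $a<\lmin$.
\end{proof}

\begin{lemma}\label{l:iter}
Let $Z$ be bounded and nonempty. Let $\omega_j$ be the function equal to
$\inf_{P\ \mathrm{affine}}\sup_{Z\cap Q}|X-P|$ on each box $Q$ of
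generation $j$ that meets $Z$, and to $0$ elsewhere. If
$\|\omega_j\|_p\lessapprox r^u$ with $u>a$ and $p\in[1,\infty]$, then
\[
V_j(Z,D)\lessapprox r^{\min\{a,\,p(u-a)\}} .
\]
\end{lemma}

\begin{proof}
Write $V_j=V_j(Z,D)$, fix $\theta\in(a/u,1)$ and put
$k=\lfloor\theta j\rfloor$. The boxes of generation $k$ on which
$\omega_k\ge r^a$ have total volume $\lessapprox r^{p(\theta u-a)}$. If
$p=\infty$, there are none for large $j$. Lemma~\ref{l:box}(b) applies to
the other boxes, so
\[
V_j\lessapprox r^{(1-\theta)a}V_k+r^{p(\theta u-a)} .
\]
The number $\gamma=\liminf_j(-\log_2V_j)/j$ lies in $[0,d]$ and satisfies
$\gamma\ge\min\{(1-\theta)a+\theta\gamma,\ p(\theta u-a)\}$. Hence
$\gamma\ge\min\{a,p(\theta u-a)\}$. Let $\theta\to1$.
\end{proof}

Now let $g\in B^s_{p,\infty}(D)$ be continuous, with $s>a$, and let $A$ be
a compact subset of $\{X=g\}$. Fix $N\ge1$ with $(N+1)\lmin\ge\Lambda$.
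Let $Q_k(x)$ be the box of generation $k$ that contains $x$, and define
\begin{align*}
W_k(x)&=\max_{|\nu|\le N+1}2^{-k\langle\nu,\lambda\rangle}
\sup_{Q_k(x)}|\partial^\nu g_k|,\\
U_j^\sigma(x)&=\sum_{k\le j}2^{-(j-k)\sigma}W_k(x)+\sum_{k>j}W_k(x),
\end{align*}
where $\langle\nu,\lambda\rangle=\sum_i\nu_i\lambda_i$. There is a Schwartz
function $\Psi$ with $g_k=g_k*2^{kd}\Psi(2^{kD}\cdot)$ for all $k$. Thus
$W_k\le C|g_k|*2^{kd}(1+|2^{kD}\cdot|)^{-d-1}$, and Young's inequality
gives
\begin{equation}\label{e:W}
\|W_k\|_p\le C2^{-ks}.
\end{equation}

For a box $Q$ of generation $j$ and $n\le N$, let $P_Q^n$ be the Taylor
polynomial of degree $n$ of $S_jg$ at the center of $Q$. For $x,y\in Q$,
Taylor's formula gives
\[
|S_jg(y)-P^n_Q(y)|\le C\sum_{k\le j}2^{-(j-k)(n+1)\lmin}W_k(x).
\]
Since $g$ is continuous, $S_kg\to g$ pointwise, and so
$|g(x)-S_jg(x)|\le\sum_{k>j}W_k(x)$. Therefore
\begin{equation}\label{e:taylor}
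|X(x)-P_Q^n(x)|\le C\,U_j^{(n+1)\lmin}(x)\qquad(x\in A\cap Q).
\end{equation}
If $y$ lies in the same cell as $x\in A\cap Q$, we also have
$|S_jg(y)-S_jg(x)|\le C\sum_{k\le j}2^{-(j-k)\Lambda}W_k(x)$. It follows
that $|X(y)-P_Q^N(y)|\lessapprox U_j^\Lambda(x)+r^{h\Lambda}$. By
Lemma~\ref{l:box}(a), for any $\eta\ge0$, the cells of $Q$ that contain a
point $x\in A$ with $U_j^\Lambda(x)\le\eta$ have total volume
\begin{equation}\label{e:cells}
\lessapprox(\eta+r^{h\Lambda})\,r^{-a}\vol Q .
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:dim}]
Since $B^s_{p,q}\subset B^s_{p,\infty}$, it suffices to bound $\dim A$ in
the setting above. We use the following direct consequence of the
definition of Hausdorff measure. Suppose that $0<\gamma<d\Lambda$ and that,
for each $j$, we have a family of cells of generation $j$ with total volume
$\lessapprox r^\gamma$. Then the points covered for infinitely many $j$
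form a set of dimension at most $d-\gamma/\Lambda$.

For $a<u\le s$ and $n\ge1$, put
\[
Z_{u,n}=\{x\in A: W_k(x)\le n2^{-ku}\text{ for all }k\},\qquad
Z_u=\bigcup_nZ_{u,n}.
\]
On $Z_{u,n}$ we have $U_j^\sigma\lessapprox r^{\min(u,\sigma)}$.
Applying~\eqref{e:taylor} to affine polynomials, and Lemma~\ref{l:iter}
with $p=\infty$, we get $V_j(Z_{u,n},D)\lessapprox r^a$.
By~\eqref{e:cells}, in each box the cells that meet $Z_{u,n}$ have relative
volume $\lessapprox(r^u+r^{h\Lambda})r^{-a}$. In particular,
\[
\dim Z_s\le d-\min(h,s/\Lambda).
\]
If $p=\infty$, then $A=Z_s$ by~\eqref{e:W}, and the proof is complete.

Let $p<\infty$. A point of $A\setminus Z_v$ lies, for infinitely many $j$,
in a box where $W_j>r^v$. By~\eqref{e:W}, these boxes have total volume at
most $Cr^{p(s-v)}$. For $a<v<s$, this gives
\[
\dim(A\setminus Z_v)\le d-\min\{h,\ p(s-v)/\Lambda\}.
\]
Next let $a<u<v\le s$. The boxes that meet $Z_{u,n}$ and on which
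$W_j>r^v$ have total volume $\lessapprox r^m$, where
\[
m=\max\{a,\,p(s-v)\}\ge(1-1/p)a+s-v .
\]
The cells of these boxes that meet $Z_{u,n}$ thus have total volume
\[
\lessapprox r^{m-a}(r^u+r^{h\Lambda})\le r^{s-a/p-(v-u)}+r^{h\Lambda}.
\]
Consequently
$\dim(Z_u\setminus Z_v)\le d-\min\{h,(s-a/p-(v-u))/\Lambda\}$.

Given $a<u_0<\dots<u_l=s$, the set $A$ is the union of
$A\setminus Z_{u_0}$, the sets $Z_{u_i}\setminus Z_{u_{i+1}}$, and $Z_s$.
Letting $u_0-a$ and the mesh tend to $0$ gives the bound.
\end{proof}

When $s>d/p$ we can also control the neighborhoods of the whole set $A$.
This is the source of the jump in Theorem~\ref{t:main}.

\begin{lemma}\label{l:mink}
Let $g$ and $A$ be as above, and assume that $s>d/p$.

(a) We have $V_j(A,D)\lessapprox r^{\min\{a,\,p(s-a)\}}$.

(b) If moreover $p(s-a)\ge a$ and $s\le\Lambda$, then the Euclidean
$\delta$--neighborhood of $A$ has volume $O(\delta^{\gamma})$ as
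$\delta\to0$, for every $\gamma<\min\{h,(s-a/p)/\Lambda\}$.
\end{lemma}

\begin{proof}
Put $\overline U{}_j^\sigma(x)=\sup_{Q_j(x)}U_j^\sigma$. For $k>j$, the
function $W_k$ is constant on boxes of generation $k$, so
$\|\sup_{Q_j(\cdot)}W_k\|_p\le C2^{(k-j)d/p}\|W_k\|_p$. As $s>d/p$,
\eqref{e:W} gives
$\|\overline U{}_j^\sigma\|_p\lessapprox r^{\min(s,\sigma)}$.
By~\eqref{e:taylor}, Lemma~\ref{l:iter} applies with $u=\min(s,2\lmin)$.
This proves (a), because $p(2\lmin-a)>a$.

For (b), sum~\eqref{e:cells} over the boxes that meet $A$, taking for
$\eta$ the value of $\overline U{}_j^\Lambda$ on the box. By H\"older's
inequality and (a), the cells that meet $A$ have total volume
\[
\lessapprox r^{-a}\bigl(r^sV_j(A,D)^{1-1/p}+r^{h\Lambda}V_j(A,D)\bigr)
\lessapprox r^{s-a/p}+r^{h\Lambda}.
\]
Their side is comparable to $r^\Lambda$, and (b) follows.
\end{proof}

\subsection{Construction of large coincidence sets}

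We begin with an extension lemma of Whitney type.

\begin{lemma}\label{l:ext}
Let $A$ be compact, let $u>0$, and assume that
$|f(x)-f(y)|\le C|x-y|_D^u$ on bounded sets.

(a) If $V_j(A,D)\le C2^{-j\gamma}$ for all $j$, with $\gamma\ge0$, then $f$
agrees on $A$ with a continuous function of $B^{u+\gamma/p}_{p,\infty}(D)$.

(b) If this bound holds for infinitely many $j$, with $\gamma>0$ and
$p<\infty$, then $f$ agrees on $A$ with a continuous function of
$B^{\gamma/p}_{p,\infty}(D)$.
\end{lemma}

\begin{proof}
Take $\phi\in C_c^\infty$ with integral $1$, and put
$f^j=f*2^{jd}\phi(2^{jD}\cdot)$ for $j\ge0$ and $f^{-1}=0$. On bounded
sets, $|f^j-f|\le C2^{-ju}$, and
$|\partial^\nu f^j|\le C_\nu2^{j(\langle\nu,\lambda\rangle-u)}$ for
$\nu\ne0$. Mollifying the indicator of a neighborhood of $A$ gives cutoffs
$\chi_j$ that equal $1$ on $A$, have support of volume at most $CV_j(A,D)$,
and satisfy $|\partial^\nu\chi_j|\le C_\nu2^{j\langle\nu,\lambda\rangle}$.

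For (a), let $b_j=\chi_j(f^j-f^{j-1})$ and $s=u+\gamma/p$. The series
$g=\sum_jb_j$ converges uniformly and equals $f$ on $A$. Moreover,
\begin{equation}\label{e:atoms}
\|\partial^\nu b_j\|_p\le C_\nu2^{j(\langle\nu,\lambda\rangle-s)}
\quad\text{for all }\nu .
\end{equation}
For $k\ge1$, all moments of the kernel of $S_k-S_{k-1}$ vanish. By Taylor's
formula, the $k$th Littlewood--Paley piece of $b_j$ has $L^p$ norm at most
$C_L2^{-js}\min(1,2^{-(k-j)L})$, for every $L$. Summing over $j$ gives
$\|g_k\|_p\le C2^{-ks}$.

For (b), let $j_0<j_1<\dots$ be the given indices and $j_{-1}=-1$. Use the
terms $b_{j_n}=\chi_{j_n}(f^{j_n}-f^{j_{n-1}})$. Their sum again converges
uniformly, and they satisfy~\eqref{e:atoms} with $s=\gamma/p$.
\end{proof}

The next lemma is a variant of the restriction theorem of~\cite{KK,Ma}, in
which one function $G$ serves for all $f$.

\begin{lemma}\label{l:weier}
Let $0<c<c'<1$ and $B>0$. There is a $c$--H\"older function $G$ on $\R$
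such that $\dim\{t\in[0,1]:G(t)=f(t)\}\ge1-c'$ whenever $|f|\le B$ and
$|f(t)-f(t')|\le B|t-t'|^c$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $b$ be a large integer and $L=4Bb^c$. Take the Weierstrass function
$G(t)=L\sum_{k\ge1}b^{-kc}\cos(2\pi b^kt)$, and put
\[
F_n(t)=\sum_{k=1}^nb^{-kc}\cos(2\pi b^kt)-\frac{f(t)}L,\qquad
\ell_n=\frac{b^{-n-c}}{8\pi}.
\]
Call a closed subinterval of $[0,1]$ $n$--good if it has length $\ell_n$
and $|F_n|\le\frac12b^{-(n+1)c}$ on it. The interval $[0,\ell_0]$ is
$0$--good. A subinterval of length $\ell_n$ centered at a zero of $F_n$ is
$n$--good. Indeed, if $b^{1-c}\ge2$, then on such an interval
\[
|F_n|\le2\pi\ell_nb^{n(1-c)}+B\ell_n^c/L\le\tfrac12b^{-(n+1)c}.
\]

An $n$--good interval contains at least
$m=\lfloor b^{1-c}/(8\pi)\rfloor-1$ intervals of the form
$[kb^{-n-1},(k+1)b^{-n-1}]$. By the intermediate value theorem, $F_{n+1}$
has a zero in each of them. At this zero $|\cos(2\pi b^{n+1}t)|\le1/2$, so
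it lies at distance at least $b^{-n-1}/6$ from the endpoints. Each of these
$m$ intervals therefore contains an $(n+1)$--good interval.

Iterating, we obtain a Cantor set on which $G=f$. Its natural measure gives
mass at most $m^{-n}$ to every $b$--adic interval of length $b^{-n}$. Its
dimension is thus at least $\log m/\log b$, which exceeds $1-c'$ for large
$b$.
\end{proof}

\begin{lemma}\label{l:set}
Let $D\in\mathcal D$, let $\lambda_i=\Lambda$, and let $0<c<c'<h$. There is
a compact subset $A$ of the unit cube, in the coordinates of $D$, with the
following properties. Every line parallel to $e_i$ that meets the cube
meets $A$ in a set of dimension at least $1-c'$. Moreover
$\dim A\ge d-c'$, and for all $p$,
\[
\alpha_A(D,p)\ge\max\{a+c\Lambda/p,\ c\Lambda+a/p\}.
\]
\end{lemma}

\begin{proof}
Since $c<h$, the restrictions of $X$ to the segments of the cube parallel
to $e_i$ satisfy the assumptions of Lemma~\ref{l:weier} with a common $B$.
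Let $A$ be the set of points of the cube where $X(x)=G(x_i)$. This gives
the assertion about lines. The slicing inequality
\cite[Theorem~7.7]{Mat} shows that almost all of these lines meet $A$ in a
set of dimension at most $\max(0,\dim A-d+1)$. Hence $\dim A\ge d-c'$.

With respect to $|\cdot|_D$, the function $x\mapsto G(x_i)$ is H\"older of
order $c\Lambda$, and $X$ is H\"older of every order less than $a$. So
$|X-G|\lessapprox r^{\min(a,c\Lambda)}$ on the boxes that meet $A$. For
$l\ne i$, the function $G(x_i)$ is constant along $e_l$. Applying
Lemma~\ref{l:occ} to segments of fixed length in that direction gives
$V_j(A,D)\lessapprox r^{\min(a,c\Lambda)}$. As $X=G$ on $A$, we may apply
Lemma~\ref{l:ext}(a) to either function. We obtain
\[
\alpha_A(D,p)\ge\max(a,c\Lambda)+\min(a,c\Lambda)/p,
\]
which is the stated bound because $p\ge1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:dim}]
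Let $\Gamma$ be the minimum in~\eqref{e:main}. If $\Gamma=h$, use
Lemma~\ref{l:level} and functions $g\in C_c^\infty$ that are constant on
$[0,1]^d$. If $\Gamma<h$, take $\Gamma<c<c'<h$. The inequality $c>\Gamma$
means that $s<\max\{a+c\Lambda/p,\,c\Lambda+a/p\}$. So the set $A$ of
Lemma~\ref{l:set} has $\alpha_A(D,p)>s$ and $\dim A\ge d-c'$. Let
$c'\to\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{ss:final}

We first compare the geometries of $D$ and $D_0$.

\begin{lemma}\label{l:geo}
Put $\theta=1-a(D)/H$ and $\kappa=(1-\theta+\theta d/\mu_1)^{-1}$. Then
$0\le\theta<1$,
\[
\Lambda\le(1-\theta)\mu_d+\theta d,\qquad\text{and}\qquad
|x|_D\le C|x|_{D_0}^{\kappa}\ \text{ for }|x|_{D_0}\le1 .
\]
\end{lemma}

\begin{proof}
By~\eqref{e:a}, the matrices $M_r=r^{-(1-\theta)D_0}r^D$ are bounded for
$0<r\le1$. Their determinant is $r^{\theta d}$. So $\theta\ge0$, and
Cramer's rule gives $\|M_r^{-1}\|\le Cr^{-\theta d}$. Taking norms in
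$r^{-D}=M_r^{-1}r^{-(1-\theta)D_0}$ gives the bound on $\Lambda$. If
$|x|_{D_0}=r^{1/\kappa}$, then $r^{-(1-\theta)D_0}x$ has Euclidean norm at
most $Cr^{\theta d}$. Hence $r^{-D}x$ is bounded, that is, $|x|_D\le Cr$.
\end{proof}

By Lemma~\ref{l:ext}(a) with $\gamma=0$, we always have
$\alpha_A(D,p)\ge a(D)$. In particular $\alpha_A(D_0,p)\ge H$. Note also
that $H<\mu_1\le1$ and $\mu_d\le d-\mu_1$. If $p\ge d/H$, then $p>2$, and
it follows that
\begin{equation}\label{e:num}
1/p\le\mu_1/d,\qquad c_p<h,\qquad c_p(1+1/p)<1 .
\end{equation}
There are four cases.

\medskip\noindent\textbf{Case 1: assertion (i) for $p<d/H$.}
Here $\dim A=d$. The minimum in~\eqref{e:main} is positive, so
$\alpha_A(D,p)=a(D)$. By Lemma~\ref{l:geo}, this is at most $H=a(D_0)$.
The same argument applies to sets of dimension $d$ for every $p$.

\medskip\noindent\textbf{Case 2: assertion (i) for $p\ge d/H$.}
Suppose that $X$ agrees on $A$ with a continuous $g\in B^s_{p,\infty}(D)$.
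We must show that $\alpha_A(D_0,p)\ge s$, and we may assume that $s>H$.
Then $s>a$ and $s>d/p$.

Assume first that $p(s-a)\le a$. Lemmas~\ref{l:mink}(a) and~\ref{l:geo}
give $V_j(A,D_0)\lessapprox r^{\kappa p(s-a)}$. By Lemma~\ref{l:ext}(a),
$\alpha_A(D_0,p)\ge H+\kappa(s-a)$. This is at least $s$, since
by~\eqref{e:num}
\[
(1-\kappa)(s-a)\le\frac{\theta d}{\mu_1}\cdot\frac Hp\le\theta H=H-a .
\]

Assume now that $p(s-a)>a$, and put $c=(s-a/p)/\Lambda$. Then
$a\le c\Lambda\le p(s-a)$. Theorem~\ref{t:dim} gives $\min(h,c)\le c_p$,
and hence $c\le c_p<h$. Also $s=c\Lambda+a/p\le c(1+1/p)\Lambda<\Lambda$,
so Lemma~\ref{l:mink}(b) applies. A box of generation $j$ for $D_0$ has
diameter $O(r^{\mu_1})$, and therefore
$V_j(A,D_0)\lessapprox r^{c\mu_1}$. By Lemma~\ref{l:ext}(a),
\[
\alpha_A(D_0,p)\ge m:=H+c\mu_1/p .
\]
The inequality $c\le c_p$ says exactly that $cd\le m$. Together with
$H\le m$ and~\eqref{e:num}, it gives
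\[
c\mu_d+H/p\le m(d-\mu_1)/d+m\mu_1/d=m .
\]
By Lemma~\ref{l:geo},
$s=c\Lambda+a/p\le(1-\theta)(c\mu_d+H/p)+\theta cd\le m$, as required.

\medskip\noindent\textbf{Case 3: assertion (ii) for $p\ge d/H$.}
If $c>c_p$, then $cd>H+c\mu_1/p$. We can thus choose
$c_p<c<c'<\min(h,d-t)$ and $\Lambda\in(1,d)$ with
\[
c\Lambda>H+c'\mu_1/p .
\]
Let $(e_i)$ be an eigenbasis of $D_0$ with $D_0e_i=\mu_ie_i$. Let $D$ have
the eigenvalue $\Lambda$ on $e_1$ and $(d-\Lambda)/(d-1)$ on the other
$e_i$. The set $A$ of Lemma~\ref{l:set} satisfies $\dim A>t$ and
$\alpha_A(D,p)\ge c\Lambda$.

It remains to show that $\alpha_A(D_0,p)\le H+c'\mu_1/p$. Suppose not.
Since $c'\mu_1<H$, Lemma~\ref{l:mink}(a), applied with $D_0$, gives
$V_j(A,D_0)\le Cr^{\gamma\mu_1}$ for some $\gamma\in(c',1)$. Put
$\ell=2^{-\lfloor j\mu_1\rfloor}$. By Fubini's theorem, a section of $A$
parallel to $e_1$ is covered on average by $O(\ell^{\gamma-1})$ intervals
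of length $\ell$. By Fatou's lemma, almost every section has dimension at
most $1-\gamma<1-c'$. This contradicts Lemma~\ref{l:set}.

\medskip\noindent\textbf{Case 4: assertion (ii) for $p<d/H$.}
We use the same eigenbasis of $D_0$. Since $0<Hp<d$, there are
$\beta_i\in(0,1)$, not all equal, with $\sum_i\beta_i\mu_i=Hp$. Choose
$D\in\mathcal D$ diagonal in this basis, with
\[
\gamma:=\sum_i\beta_i\lambda_i>Hp,
\]
and so close to $D_0$ that $p(H-a(D))<d-t$. As $\Lambda\ge1$,
Theorem~\ref{t:dim} with $s$ slightly larger than $H$ provides a compact
set $F'$ with $\dim F'>t$ and $\alpha_{F'}(D,p)>H$. By
Remark~\ref{r:basic}, it is enough to find a compact set $F$, disjoint from
$F'$, with
\begin{equation}\label{e:F}
\alpha_F(D,p)>H\ge\alpha_F(D_0,p),
\end{equation}
and to take $A=F\cup F'$.

Let $\psi(y)$ be the measure of
$[0,y]\cap\bigcup_{m\ge1}[(3m)!,(3m+2)!]$, and put
$N_i(n)=\lfloor\beta_i\mu_i\psi(n/\mu_i)\rfloor$. The increments of $N_i$
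are $0$ or $1$. Let $F$ be the set of points of the unit cube whose $i$th
coordinate, for each $i$, has a binary expansion with $n$th digit $0$
whenever $N_i(n)>N_i(n-1)$. Translate $F$ by a vector with integer
coordinates so that it avoids $F'$. Let $\mathfrak m$ be the probability on
$F$ under which the free digits are independent and uniform. Every box $Q$
of generation $k$ for $D_0$ satisfies
\begin{equation}\label{e:meas}
\mathfrak m(Q)\le C2^{Hp\,\psi(k)}\vol Q .
\end{equation}

Along $j=(3m+1)!$ we have
$N_i(\lfloor j\lambda_i\rfloor)=\beta_i\lambda_ij+o(j)$, and so
$V_j(F,D)\le2^{-\gamma j+o(j)}$. Lemma~\ref{l:ext}(b) gives
$\alpha_F(D,p)\ge\gamma/p>H$.

Suppose that $X$ agrees on $F$ with a continuous
$g\in B^s_{p,\infty}(D_0)$, where $H<s<\min(\mu_1,2H)$. We use the notation
of Section~\ref{ss:upper} for $D_0$. By~\eqref{e:W} and~\eqref{e:meas},
$\|W_k\|_{L^p(\mathfrak m)}\le C2^{H\psi(k)-ks}$. Since $\psi$ is
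nondecreasing and $1$--Lipschitz, summation gives
\[
\|U_j^{\mu_1}\|_{L^p(\mathfrak m)}\le C2^{H\psi(j)-js}.
\]
Take $j=(3m)!/2$, so that $\psi(2j)=o(j)$. By~\eqref{e:taylor} with $n=0$
and Markov's inequality, there is a set $F_j\subset F$ with
$\mathfrak m(F_j)\ge1/2$ on which
\[
|X(x)-P^0_{Q_j(x)}|\le2^{-js+o(j)} .
\]
Each $P^0_Q$ is a constant and $2H>s$, so the same bound holds on all boxes
of generation $2j$ that meet $F_j$. By Lemma~\ref{l:box}(a), these boxes
have total volume at most $2^{-j(s-H)+o(j)}$. By~\eqref{e:meas}, their
$\mathfrak m$--measure tends to $0$, which contradicts
$\mathfrak m(F_j)\ge1/2$. This proves~\eqref{e:F} and completes the proof
of Theorem~\ref{t:main}. \qed

{\footnotesize
\begin{thebibliography}{99}
\bibitem{ABMP} {\sc O. Angel, R. Balka, A. M\'ath\'e and Y. Peres} (2018).
Restrictions of H\"older continuous functions.
{\em Trans. Amer. Math. Soc.} 370, 4223--4247.
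\bibitem{BP} {\sc R. Balka and Y. Peres} (2014). Restrictions of Brownian
motion. {\em C. R. Math. Acad. Sci. Paris} 352, 1057--1061.
\bibitem{BL} {\sc H. Bierm\'e and C. Lacaux} (2009). H\"older regularity
for operator scaling stable random fields. {\em Stoch. Proc. Appl.} 119,
2222--2248.
\bibitem{BMS} {\sc H. Bierm\'e, M.M. Meerschaert and H.P. Scheffler}
(2007). Operator scaling stable random fields. {\em Stoch. Proc. Appl.}
117, 312--332.
\bibitem{CV1} {\sc M. Clausel and B. Vedel} (2013). An optimality result
about sample path properties of Operator Scaling Gaussian Random Fields.
arXiv:1302.0818.
\bibitem{CV2} {\sc M. Clausel and B. Vedel} (2013). A strong optimality
result for anisotropic self--similar textures. arXiv:1302.0819.
\bibitem{Ja} {\sc S. Jaffard} (1997). Multifractal formalism for functions,
Part I: results valid for all functions. {\em SIAM J. Math. Anal.} 28,
944--970.
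\bibitem{KK} {\sc J.-P. Kahane and Y. Katznelson} (2009). Restrictions of
continuous functions. {\em Israel J. Math.} 174, 269--284.
\bibitem{LWX} {\sc Y. Li, W. Wang and Y. Xiao} (2015). Exact moduli of
continuity for operator--scaling Gaussian random fields. {\em Bernoulli}
21, 930--956.
\bibitem{Ma} {\sc A. M\'ath\'e} (2013). Measurable functions are of bounded
variation on a set of dimension $1/2$. {\em Bull. London Math. Soc.} 45,
580--594.
\bibitem{Mat} {\sc P. Mattila} (1995). {\em Geometry of Sets and Measures
in Euclidean Spaces}. Cambridge University Press.
\bibitem{Roux} {\sc S.G. Roux, M. Clausel, B. Vedel, S. Jaffard and
P. Abry} (2013). Self--similar anisotropic texture analysis: the hyperbolic
wavelet transform contribution. arXiv:1305.4384.
\bibitem{Tr} {\sc H. Triebel} (2006). {\em Theory of Function Spaces III}.
Birkh\"auser.
\end{thebibliography}
}
\end{document}
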